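# Two Is Too Many: Anti-unification over the Simply-Typed Lambda Calculus with Restricted Nesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerna and Buran showed that anti-unification (AU) over simply-typed λ-terms is nullary when generalization variables may be nested. Their argument needs nesting of unbounded depth, so one may hope to recover least general generalizations by limiting it. We show that this fails. Working over one base type with capture-avoiding substitutions, we consider all restrictions on the forest of variable occurrences that are closed under deleting occurrences. If a restriction forbids nesting, every problem between closed terms has a finite minimal complete set. Otherwise AU is *nullary*, even if a generalization may contain only one variable, of order at most six. In particular, nullarity holds at nesting depth two, and with only two variable occurrences. In contrast, when variables have order at most two, every depth bound $d\ge2$ gives an *infinitary* variant.

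## 1 Introduction

Anti-unification, which goes back to Plotkin and Reynolds [10, 11], asks for the most specific expressions of which two given expressions are instances. Over typed λ-terms it is used to extract templates from programs and proofs; see the survey [6]. Its behavior depends on where the generalization variables may occur.

For higher-order patterns, a unique least general generalization exists [2, 9]. Cerna and Kutsia [5] extended this to several variants that are *shallow*, meaning that no free variable occurs inside an argument of another. Hasker and Reddy [7] obtained complete sets of maximally specific generalizations for a restricted second-order class, in a categorical setting. On the negative side, Cerna and Buran [4] proved that

$$\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$$

has no minimal complete set of generalizations, either among all terms or among the terms they call superpatterns.

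Their proof refines a generalization by substituting $\lambda u,v.Y(Y(u,v),Y(u,v))$ for a variable $Y$. Repeating this step exceeds any bound on nesting. Thus [4] says nothing about generalizations of bounded nesting depth, or with boundedly many variable occurrences, although these are the first restrictions one would try in practice.

We determine how far their theorem for general terms extends in this direction. The *shape* of a term is the forest formed by its free variable occurrences. Fix any class of shapes closed under deleting nodes.

- If the class forbids nesting, finite minimal complete sets always exist (Proposition 3.3, an easy observation).
- If it permits any nesting, the problem displayed above has no minimal complete set. This remains true with a single variable of order at most six (Theorem 3.14).

The second statement cannot be proved with second-order variables, which suffice for the chain in [4]. With such variables, every depth bound $d\ge2$ makes AU infinitary (Theorem 3.16).

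Our refinement step leaves the shape unchanged. It places the arguments of each variable behind many copies of a *guard*, a term that simulates the whole generalization using only bound variables. A substitution can remove the guards only by supplying actual solutions, and then it must reproduce the computations of those solutions. We construct generalizations with two variable occurrences for which these computations do not fit any permitted shape.

## 2 Preliminaries

Types are built from one base type $\alpha$. The *order* of $\alpha$ is $1$, and the order of $A_1\to\dots\to A_k\to\alpha$ is one more than the largest order of an $A_i$. We write $\alpha^k\to\alpha$ when every $A_i$ is $\alpha$. As in [4], the signature $\Sigma$ has a constant of every type, including $a:\alpha$ and $f:\alpha\to\alpha$.

We distinguish *free variables*, which substitutions instantiate, from *bound variables*. A subterm may contain *dangling* bound variables, whose binders lie outside it. Terms in the range of a substitution have none. A term is *closed* if it has neither free nor dangling variables. We write $M[h:=N]$ for the capture-avoiding replacement of a symbol $h$ of any kind.

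Terms are η-long, and $=$ denotes αβη-equality. Syntactic notions refer to the β-normal form unless stated otherwise. A *node* is a subterm occurrence $h(M_1,\dots,M_k)$ of type $\alpha$, and $h$ is its *head*. The *level* of a node is the number of nodes properly above it. The *height* of a term is the largest level of its nodes. We use strong normalization and the fundamental lemma of logical relations [1].

Write $g\le g'$ if $g\theta=g'$ for some substitution $\theta$, and say that $g'$ lies *above* $g$. Let $\mathcal L$ be a set of terms. An *$\mathcal L$-generalization* of closed terms $s',t'$ of the same type is a term $g\in\mathcal L$ with $g\le s'$ and $g\le t'$. The witnessing substitutions can be taken to have closed ranges.

A set of $\mathcal L$-generalizations is *complete* if it has a member above every $\mathcal L$-generalization. It is a *minimal complete set* (mcsg) if, in addition, distinct members are incomparable. We call $\mathcal L$-anti-unification

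- *nullary* if some problem has no mcsg;
- *infinitary* if every problem has an mcsg and some mcsg is infinite.

An $\mathcal L$-generalization $g$ is *least general* if $g\le g'$ implies $g'\le g$ for all $\mathcal L$-generalizations $g'$. Every member of an mcsg is least general. Conversely, if there is a least general $\mathcal L$-generalization above each $\mathcal L$-generalization, then representatives of their equivalence classes form an mcsg.

## 3 Results

**Definition 3.1 (Shapes).** The *shape* of a term is the set of its nodes whose head is a free variable, ordered by the subterm relation. It is a finite forest. A *shape class* $\mathcal S$ is a class of finite forests closed under isomorphism and induced suborders. It is *flat* if no member has two comparable nodes. By $\Lambda_{\mathcal S}$ we denote the terms over $\Sigma$ whose shape is in $\mathcal S$.

The *nesting depth* of a term is the largest size of a chain in its shape. The *rank* $\operatorname{rk}(M)$ is the largest $m$ such that the complete binary tree with $m$ levels is an induced suborder of the shape of $M$.

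**Example 3.2.** The shallow terms come from the largest flat shape class. The terms of nesting depth at most $d$, and the terms with at most $d$ free variable occurrences, come from shape classes that are not flat when $d\ge2$.

We reserve a free variable $Y:\alpha\to\alpha\to\alpha$. Suppose a generalization has free variables $\bar X$, and the closed tuples $\bar N,\bar N'$ instantiate it to the two inputs. Then

$$X_i\mapsto\lambda\bar R.\,Y(N_i(\bar R),N_i'(\bar R))\tag{1}$$

produces another generalization, since the two projections for $Y$ recover the inputs. This is the pseudo-pattern construction of [4], applied to all variables at once. Projections are used similarly in [5].

**Proposition 3.3.** *If $\mathcal S$ is flat, every problem $s'\triangleq t'$ has a finite mcsg in $\Lambda_{\mathcal S}$.*

*Proof.* Apply (1) to a generalization in $\Lambda_{\mathcal S}$. Each node with a free head becomes $Y(s'',t'')$, where $s''$ and $t''$ are the subterms of the inputs at that position. The result has the same shape and is determined by a set of positions of $s'$. So there is a finite complete set, and it contains an mcsg. ∎

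**Convention.** From now on, $s=\lambda x,y.f(x)$ and $t=\lambda x,y.f(y)$. A *body* is a term $T:\alpha$ over $\Sigma$ such that $\lambda x,y.f(T)$ generalizes $s$ and $t$. Its head is necessarily a free variable.

To compare ranks we use an auxiliary constant $\bot:\alpha$ outside $\Sigma$. *Pruning*, written $\succeq$, is the least preorder that contains $=$, is compatible with application and abstraction, and satisfies

$$M\succeq\bot\quad(M:\alpha),\qquad Y(M_1,M_2)\succeq M_i\quad(i=1,2).$$

It is preserved by replacing symbols other than $Y$ and $\bot$. To *erase* a symbol is to replace it by $\lambda\bar z.\bot$. This is a special case of pruning.

**Lemma 3.4.** *If $M\succeq M'$, then $\operatorname{rk}(M)\ge\operatorname{rk}(M')$. If $x\succeq M'$, then $M'\in\{x,\bot\}$, and likewise for $y$.*

*Proof.* Consider one rule application in a term that need not be normal. Mark its position with a fresh constant $c$, so that $M=L[c:=I]$ and $M'=L[c:=J]$. Here either $I=\lambda u.u$ and $J=\lambda u.\bot$, or $I=Y$ and $J$ is a projection. Normalizing $L$ first shows that the normal form of $M'$ arises from that of $M$ by applying the same rule at some of its nodes. Such steps only delete nodes from the shape. Both claims follow. ∎

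Let $T$ be a body with free variables $\bar X$. A *solution for $x$* is a closed tuple $\bar N$ over $\Sigma\cup\{\bot\}$ with $T[\bar X:=\bar N]=x$. Solutions for $y$ are defined likewise. An *expansion* of $T$ is the result of applying (1), with a solution $\bar N$ for $x$ and a solution $\bar N'$ for $y$.

### 3.1 Two Occurrences with Large Expansions

Fix $m\ge2$, and call $0,\dots,m+1$ *letters*. For a letter $i$, let $\pi_i=\lambda u_0,\dots,u_{m+1}.u_i$. For terms $A_j:\alpha\to\alpha$, put

$$\operatorname{Tab}(\bar A)=\lambda b',v.\;b'(A_0(v),\dots,A_{m+1}(v)).$$

This term has type $\tau=(\alpha^{m+2}\to\alpha)\to\alpha\to\alpha$. For letters $i,j$, define the entry $\varepsilon_{ij}$ as follows, where $u,v:\alpha$ are bound variables.

| Row | Entry $\varepsilon_{ij}$ |
|---|---|
| $i=0$ | $y$ if $j=0$; otherwise $a$ |
| $i=1$ | $u$ |
| $2\le i\le m$ | $u$ if $j\in\{0,i-1\}$; $a$ if $j=i$; otherwise $v$ |
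| $i=m+1$ | $x$ if $j=m$; $a$ if $j\in\{0,m+1\}$; otherwise $v$ |

**Definition 3.5.** Let $\operatorname{In}(b,u)=\operatorname{Tab}(\bar A)$, where $A_j=\lambda v.\,b(\varepsilon_{0j},\dots,\varepsilon_{m+1,j})$. For a free variable $X:\tau\to\alpha$, put

$$T_m=X\big(\lambda b,u.\;X(\operatorname{In}(b,u))\big).$$

The shape of $T_m$ is a two-element chain, and $X$ has order four. Informally, a value for $X$ asks its argument a sequence of questions, which are letters. The outer argument answers question $i$ by running the same sequence on row $i$. The table forces a sequence leading to $x$ to ask all of $1,\dots,m$.

Erasing all constants of $\Sigma$ does not increase ranks, and it does not affect whether a term equals $x$ or $y$. In the next two proofs we therefore read $a$ as $\bot$ and assume that no other constant of $\Sigma$ occurs.

Let $N:\tau\to\alpha$ be closed, with $\bot$ as its only constant. For fresh unary constants $\bar d$, the normal form of $N(\operatorname{Tab}(\bar d))$ must be some $d_{j_1}(\cdots d_{j_r}(\bot))$. We call $w=j_1\cdots j_r$ the *word* of $N$. For all $\bar A$ we then have

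$$N(\operatorname{Tab}(\bar A))=A_{j_1}(\cdots A_{j_r}(\bot)).\tag{2}$$

Let $\operatorname{val}_i(w)$ be the first of $\varepsilon_{ij_1},\dots,\varepsilon_{ij_r}$ that differs from $v$, or $\bot$ if there is none. Note also that $N=\lambda P.M$, where $M$ is generated by

$$M::=z\mid\bot\mid P(\lambda\bar u.M,\,M)\tag{3}$$

and $z$ ranges over bound variables of type $\alpha$.

**Lemma 3.6.** *$T_m$ is a body. The word $w$ of a solution for $y$ begins with $0$. The word $w$ of a solution for $x$ begins with at least $m$ letters from $\{1,\dots,m\}$. In both cases, $\operatorname{val}_i(w)=u$ for $1\le i\le m$.*

*Proof.* Let $N$ have word $w=j_1\cdots j_r$, and put $Q=\lambda b,u.N(\operatorname{In}(b,u))$. Then $T_m[X:=N]=N(Q)$. If $w$ is empty, then $Q=\lambda b,u.\bot$ and $N(Q)=\bot$.

Otherwise, (2) gives $Q(\pi_i,u)=\operatorname{val}_i(w)$, and $Q(\lambda\bar u.z,u)=z$ for $z\notin\bar u$. Hence $Q$ agrees with

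$$Q_0=\operatorname{Tab}(\lambda u.\operatorname{val}_0(w),\dots,\lambda u.\operatorname{val}_{m+1}(w))$$

whenever the first argument is a projection or a constant function. By induction on (3), $M[P:=Q]$ and $M[P:=Q_0]$ are the same variable, or both are $\bot$. So $N(Q)=N(Q_0)$. By (2), this is the first of $\operatorname{val}_{j_1}(w),\dots,\operatorname{val}_{j_r}(w)$ that differs from $u$, or $\bot$ if there is none.

Every word is the word of some term, namely $\lambda P.P(\pi_{j_1},\cdots P(\pi_{j_r},a))$. The word $0$ yields $y$, and the word $1\,2\cdots(m+1)$ yields $x$. Thus $T_m$ is a body.

A solution for $y$ has $\operatorname{val}_0(w)=y$. So $w$ begins with $0$, and $\operatorname{val}_i(w)=\varepsilon_{i0}=u$ for $1\le i\le m$.

A solution for $x$ has $\operatorname{val}_{m+1}(w)=x$. So $w$ has a prefix $w_0$ over $\{1,\dots,m\}$ that ends in $m$. Every letter $i$ of $w_0$ precedes the first $m+1$ in $w$, and therefore $\operatorname{val}_i(w)=u$. For $i\ge2$, this requires $0$ or $i-1$ to occur before the first $i$. Since $0$ is not in $w_0$, the letter $i-1$ is. Descending from $m$, we find all of $1,\dots,m$ in $w_0$. ∎

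**Lemma 3.7.** *If $T$ is a body with $T_m\le T$, then every expansion $E$ of $T$ has rank at least $m$.*

*Proof.* Composing substitutions gives $E=T_m[X:=B]$. Any free variable of $B$ other than $Y$ does not occur in $E$, so we may erase it. The two projections for $Y$ turn $B$ into solutions $N$ for $x$ and $N'$ for $y$.

The term $B(\operatorname{Tab}(\bar d))$ is built from $Y$, $\bar d$ and $\bot$. Its leftmost and rightmost branches spell the words of $N$ and $N'$. These begin with different letters by Lemma 3.6, so its head is $Y$. It therefore prunes to $Y(N(\operatorname{Tab}(\bar d)),N'(\operatorname{Tab}(\bar d)))$. With $Q=\lambda b,u.B(\operatorname{In}(b,u))$, we obtain

$$Q(b,u)\succeq Y\big(N(\operatorname{In}(b,u)),\,N'(\operatorname{In}(b,u))\big).\tag{4}$$

Put $\delta=\lambda z.Y(z,z)$ and $Q_1=\operatorname{Tab}(\lambda u.\bot,\delta,\dots,\delta,\lambda u.\bot)$. We claim that $Q(b,u)\succeq Q_1(b,u)$ whenever $b=\lambda\bar u.\delta^k(z)$, with $z$ a bound variable or $\bot$. We use (2), (4) and the fact that both words are nonempty.

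- Suppose $z=u_i$ with $1\le i\le m$. Both words have $\operatorname{val}_i=u$, so each argument of $Y$ in (4) is $\delta^{kr}(u)$ for some $r\ge1$. Hence $Q(b,u)\succeq\delta^{k+1}(u)=Q_1(b,u)$.
- If $z\in\{u_0,u_{m+1}\}$, then $Q(b,u)\succeq\delta^k(\bot)=Q_1(b,u)$.
- If $z\notin\bar u$, then $Q(b,u)\succeq\delta^k(z)=Q_1(b,u)$.

Induction on (3) now shows that $M[P:=Q_1]$ has the form $\delta^k(z)$ and that $M[P:=Q]\succeq M[P:=Q_1]$. Therefore

$$E=B(Q)\succeq N(Q)\succeq N(Q_1)\succeq\delta^m(\bot),$$

where the last step uses (2) and Lemma 3.6. The term $\delta^m(\bot)$ has rank $m$, so Lemma 3.4 applies. ∎

### 3.2 Guarded Generalizations

We next refine an arbitrary body without changing its shape. The first step is to represent its free variables by bound ones.

**Definition 3.8.** Let $T$ be a body with free variables $X_1,\dots,X_k$. An *encoding* of $T$ consists of bound variables $e_1,\dots,e_h$ and terms $\Delta_1,\dots,\Delta_k$ over $\Sigma$. Each $\Delta_i$ has the type of $X_i$ and is closed apart from $e_1,\dots,e_h$. We add a variable $e_0:(\alpha\to\alpha)\to\alpha\to\alpha$, write $\bar e=e_0,\dots,e_h$, and require the following.

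- **(E1)** For each of $x$ and $y$, some closed values over $\Sigma$ for $e_1,\dots,e_h$ turn $\bar\Delta$ into a solution for it.
- **(E2)** Let $D:\alpha$ be closed apart from $\bar e$ and exactly one occurrence of $z:\alpha$. Let $U$ be a fresh free variable. Then the substitution $X_i\mapsto\lambda\bar R.U(\lambda\bar e.D[z:=\Delta_i(\bar R)])$ leaves the shape of $T$ unchanged.

Taking $\Delta_i=e_i$ always gives an encoding. This choice suffices if the order of variables is not bounded.

Fix a body $T$ and an encoding. Put $V=\lambda v.\,T[\bar X:=\bar\Delta][x:=v,\,y:=v]$, and define the *guard*

$$\Gamma(\bar e,z)=e_0\big(\lambda v.\,e_0(V,z),\;a\big).$$

It tests whether $V$ is the identity. The variable $e_0$ allows it to do so with only one occurrence of $z$. A tuple $\bar p$ *passes* if $\Gamma(\bar p,z)=z$ for a fresh $z$. Passing is preserved when symbols that do not occur in $\Gamma$ are replaced in $\bar p$.

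**Lemma 3.9.** *If a closed tuple $\bar p$ passes, then $\bar\Delta[\bar e:=\bar p]$ is a solution for $x$ or for $y$. Both cases occur for tuples over $\Sigma$.*

*Proof.* Let $p_0=\lambda F,u.M$ and $V'=V[\bar e:=\bar p]$. If $M=u$, then $\Gamma(\bar p,z)=a$. If $M$ has a constant head, so does $\Gamma(\bar p,z)$. Hence $M$ has head $F$, and $\Gamma(\bar p,z)=p_0(V',z)=V'(M')$ for some $M'$. As $V'$ is closed, this equals $z$ only if $V'=\lambda v.v$. So $T[\bar X:=\bar\Delta[\bar e:=\bar p]]$ is $x$ or $y$.

For the second claim, use (E1) and $p_0=\lambda F,u.F(u)$. ∎

For $n\ge1$, let $\Gamma^n(\bar e,\cdot)$ be the $n$-fold iterate of $\Gamma(\bar e,\cdot)$. Define $T^{(n)}=T\theta_n$, where

$$X_i\theta_n=\lambda\bar R.\;U\big(\lambda\bar e.\;\Gamma^n(\bar e,\Delta_i(\bar R))\big).$$

By (E2), $T^{(n)}$ has the shape of $T$, and its only free variable is $U$. It is a body: if $\bar p$ passes, then $U\mapsto\lambda P.P(\bar p)$ turns $X_i\theta_n$ into $\Delta_i[\bar e:=\bar p]$.

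A substitution for $U$ may call its argument many times, and the calls may be nested. The next lemma shows that whatever lies behind the guards can appear near the root only with a passing tuple.

**Lemma 3.10.** *Let $O$ be a fresh constant and $G=\lambda\bar e.\Gamma^n(\bar e,O(\bar e))$. Let $P$ be a bound variable of the type of $G$. For a term $K:\alpha$ without $O$, put $K^*=K[P:=G]$. If $O(\bar p)$ is a node of $K^*$ of level less than $n$, then $\bar p$ passes.*

*Proof.* Write $G$ unreduced, using $n$ applications of $\lambda z.\Gamma(\bar e,z)$. For normal $K$, let $\nu(K)$ be the length of a longest β-reduction from the unreduced term $K[P:=G]$. We use induction on $\nu(K)$, and then on the size of $K$. Passing to a subterm does not increase $\nu$.

If the head of $K$ is not $P$, it remains the head of $K^*$. The induction hypothesis applies to the bodies of its arguments.

Let $K=P(\bar q)$, and let $D$ be the normal form of $\Gamma(\bar q,z)$, with $z$ fresh. The unreduced $K[P:=G]$ reduces in at least one step to a term containing $D[P:=G]$. Hence $\nu(D)<\nu(K)$. Moreover, $K^*$ is obtained by applying the context $D^*$, with hole $z$, to $O(\bar q^{\,*})$ $n$ times.

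If $D^*=z$, then $K^*=O(\bar q^{\,*})$ and $\bar q^{\,*}$ passes. All other occurrences of $O$ are covered by the induction hypothesis for the bodies of $\bar q$.

If $D^*\ne z$, every occurrence of $z$ in $D^*$ has positive level. So every inserted copy of $O(\bar q^{\,*})$ has level at least $n$. The given node therefore arises, by replacing $z$, from a node $O(\bar p')$ of level less than $n$ in $D^*$. By induction $\bar p'$ passes, and so does $\bar p$. ∎

**Lemma 3.11.** *Let $T'$ be a body of height less than $n$ with $T^{(n)}\le T'$. Then $\operatorname{rk}(T')\ge\operatorname{rk}(E)$ for some expansion $E$ of $T$.*

*Proof.* Let $T'=T\theta_n\rho$ and $U\rho=\lambda P.K$. After renaming, $Y$ does not occur in $K$. In the notation of Lemma 3.10,

$$X_i\theta_n\rho=\lambda\bar R.\;K^*[O:=\lambda\bar e.\Delta_i(\bar R)].\tag{5}$$

Let $O(\bar p^1),\dots,O(\bar p^l)$ be the outermost nodes of $K^*$ with head $O$. Replace them by fresh variables $z_1,\dots,z_l$ and abstract these. This gives a term $W:\alpha^l\to\alpha$ over $\Sigma$.

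The head of $T$ is some $X_i$. By (5), the body of $W$ is therefore a top part of $T'$. Hence each $O(\bar p^j)$ has level less than $n$, and $\bar p^j$ passes by Lemma 3.10.

In $\bar p^j$, erase $O$ and all free and dangling variables. The resulting closed tuple $\bar q^j$ still passes. By Lemma 3.9, $\bar N^j=\bar\Delta[\bar e:=\bar q^j]$ is a solution for $x$ or for $y$. Since $K^*\succeq W(O(\bar q^1),\dots,O(\bar q^l))$, equation (5) gives

$$T'\succeq T'':=T\big[X_i:=\lambda\bar R.\,W(N_i^1(\bar R),\dots,N_i^l(\bar R))\big]_{i\le k}.$$

Choose $\sigma$ with $T'\sigma=x$ that maps the free variables of $T'$, and hence those of $W$, to closed terms over $\Sigma$. By Lemma 3.4, $T''\sigma\in\{x,\bot\}$. If the body of $W\sigma$ had a constant head, this constant of $\Sigma$ would be the head of $T''\sigma$. So $W\sigma$ is a projection, say the $j$-th. Then $T''\sigma=T[\bar X:=\bar N^j]\in\{x,y\}$, so $\bar N^j$ is a solution for $x$.

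Symmetrically, some instance of $W$ is the $j'$-th projection, where $\bar N^{j'}$ is a solution for $y$. Thus $j\ne j'$. Having two different projections as instances, $W$ has a free variable as the head of its body.

Obtain $W':\alpha\to\alpha\to\alpha$ from $W$ by keeping arguments $j$ and $j'$, in this order, and setting the others to $\bot$. Let $E$ be the expansion given by $\bar N^j$ and $\bar N^{j'}$. Then $T'\succeq T''\succeq E[Y:=W']$.

The body of $W'$ has a free head and contains its two arguments as distinct leaves. Sending each $Y$-node of $E$ to the root of its copy of $W'$ therefore embeds the shape of $E$ as an induced suborder of the shape of $E[Y:=W']$. Lemma 3.4 completes the proof. ∎

### 3.3 Encodings of Bounded Order

With the encoding $\Delta_i=e_i$, the order of $U$ exceeds the orders of the $X_i$. We now avoid this growth by representing a function of any type through finitely many first-order observations. The idea comes from the semantics of observably sequential languages [3, 8]. We prove the version we need.

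In this subsection, treat $x$ and $y$ as constants. Call a closed term *pure* if it has no constants other than $x,y,a$. For pure terms, write $F\approx F'$ if $F(\bar R)=F'(\bar R)$ for all full tuples $\bar R$ of pure arguments. By the fundamental lemma, this is the logical relation induced by equality at $\alpha$, and it is a congruence.

**Lemma 3.12.** *For every type $A$ there are variables $\bar u=u_1,\dots,u_l$ of type $\alpha$, argument tuples $\bar q^1,\dots,\bar q^r$ ($r\ge1$) that are closed apart from $\bar u$, and a closed term $\operatorname{dec}_A$, such that*

$$F\approx\operatorname{dec}_A\big(\lambda\bar u.F(\bar q^1),\dots,\lambda\bar u.F(\bar q^r)\big)$$

*for all pure $F:A$. The tuples and $\operatorname{dec}_A$ contain no constant other than $a$.*

*Proof.* Call the tuples *probes*. Let $A=A_1\to\dots\to A_k\to\alpha$ with $k\ge0$, and assume the claim for the $A_j$.

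A *cell* is a pair $c=(j,i)$, where $i$ indexes a probe of $A_j$. Its arity $l_c$ is the number $l$ belonging to $A_j$. For arguments $\bar R$, put $h_c=\lambda\bar u.R_j(\bar q^i)$, using that probe. For a family $\bar t$ indexed by cells, let $\operatorname{arg}(\bar t)$ be the tuple whose $j$-th entry is $\operatorname{dec}_{A_j}(t_{(j,1)},t_{(j,2)},\dots)$. By induction, $\operatorname{arg}(\bar h)\approx\bar R$ for pure $\bar R$.

A *state* $\varphi$ is a partial map on cells with $1\le\varphi(c)\le l_c$. Take one variable $u_c$ for each cell. Let $t_c^\varphi$ be the $\varphi(c)$-th projection if $\varphi(c)$ is defined, and $\lambda\bar z.u_c$ otherwise. The probes of $A$ are the tuples $\operatorname{arg}(\bar t^{\,\varphi})$, one for each state.

Set $\operatorname{dec}_A=\lambda(F_\varphi)_\varphi.\lambda\bar R.D_\emptyset$. By downward recursion on the domain of $\varphi$, define $D_\varphi=F_\varphi((d_c)_c)$, where

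$$d_c=\begin{cases}a&\text{if }\varphi(c)\text{ is defined},\\ h_c(D_{\varphi[c\mapsto1]},\dots,D_{\varphi[c\mapsto l_c]})&\text{otherwise}.\end{cases}$$

Let $F$ and $\bar R$ be pure, and give each $F_\varphi$ its value from the statement. The normal form of $\Phi=\lambda\bar t.F(\operatorname{arg}(\bar t))$ is a decision tree whose nodes have heads among the $t_c$, $x$, $y$ and $a$. We have $F(\bar R)=\Phi(\bar h)$, and each $h_c$ is a projection or a constant function.

Call $\varphi$ *correct* if $h_c=t_c^\varphi$ on its domain. We show by downward induction that $D_\varphi=\Phi(\bar h)$ for correct $\varphi$. Both sides follow the same branch of the tree until they reach a constant, where they agree, or a cell $c$ outside the domain of $\varphi$. In the latter case, $D_\varphi=d_c$. If $h_c$ is constant, both sides equal its value. Otherwise $d_c=D_{\varphi'}$ for a larger correct state $\varphi'$. The empty state is correct, which proves the lemma. ∎

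**Lemma 3.13.** *Every body has an encoding in which all $e_i$ have order at most four. For this encoding, $U$ has order at most six.*

*Proof.* With $r$ and $l$ from Lemma 3.12, put $[A]=(\alpha^r\to\alpha)\to\alpha^l\to\alpha$, a type of order three. Let $A=A_1\to\dots\to A_k\to\alpha$. For $F:A$ and $H:[A_1]\to\dots\to[A_k]\to\alpha$, define recursively

$$\begin{aligned}
{\downarrow_A}F&=\lambda b,\bar u.\;F\big({\uparrow_{A_1}}(c_{A,1}(b,\bar u)),\dots,{\uparrow_{A_k}}(c_{A,k}(b,\bar u))\big)&&:[A],\\
{\uparrow_A}H&=\lambda\bar R.\;H({\downarrow_{A_1}}R_1,\dots,{\downarrow_{A_k}}R_k)&&:A.
\end{aligned}$$

The $c_{A,j}$ are new bound variables, of order at most four. Take $\Delta_i={\uparrow}e_i$ at the type of $X_i$, so that $e_i$ also has order at most four. The variables of the encoding are these $e_i$ and the finitely many $c_{A,j}$ that occur.

For (E2), observe that

$$({\uparrow}H)(\lambda\bar z_1.M_1,\dots,\lambda\bar z_k.M_k)=H(\lambda b,\bar u.M_1',\dots,\lambda b,\bar u.M_k'),$$

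where $M_j'$ is $M_j$ with each variable of $\bar z_j$ replaced by a term ${\uparrow}(c(b,\bar u))$. Apply this equation from the root of $T$ downwards. Each node becomes a context that holds each translated child exactly once, at pairwise incomparable positions. If the node had a free head, the only free variable of this context is $U$, at its root. Otherwise the context has none. So the shape is unchanged.

For (E1), put $\operatorname{dec}'_A(Z)=\operatorname{dec}_A(Z(\pi_1),\dots,Z(\pi_r))$, where the $\pi_i$ are now the $r$-ary projections. For $F:A$, put

$$\widehat F=\lambda\bar Z.\,F(\operatorname{dec}'_{A_1}(Z_1),\dots,\operatorname{dec}'_{A_k}(Z_k)).$$

Give $c_{A,j}$ the value $\lambda b,\bar u,\bar Z.\;b(\widehat{q_j^1}(\bar Z),\dots,\widehat{q_j^r}(\bar Z))$. Under these values, every pure $F:A$ satisfies

$${\uparrow_A}\widehat F\approx F\qquad\text{and}\qquad\operatorname{dec}'_A({\downarrow_A}F)\approx F.$$

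We prove both by induction on $A$. The first follows from the second for the $A_j$. The first for the $A_j$ gives $({\downarrow_A}F)(\pi_i)\approx\lambda\bar u.F(\bar q^i)$, and Lemma 3.12 then gives the second.

Now take a solution $\bar N$ over $\Sigma$. In $T$ and $\bar N$, replace every constant of $\Sigma$ by $\lambda\bar z.a$, obtaining pure $\bar N^\circ$ and a term $T^\circ$. Give $e_i$ the value $\widehat{N_i^\circ}$. Then $\Delta_i\approx N_i^\circ$, so $T^\circ[\bar X:=\bar\Delta]$ is the required variable, $x$ or $y$. Replacing constants in this way does not affect whether a term equals $x$ or $y$. So the same holds for $T$. ∎

### 3.4 Nullarity

**Theorem 3.14.** *Let $\mathcal S$ be a shape class that is not flat. Let $\mathcal L\subseteq\Lambda_{\mathcal S}$ contain every term $\lambda x,y.f(T)$ of $\Lambda_{\mathcal S}$ that has exactly one free variable, of order at most six. Then $s\triangleq t$ has no mcsg in $\mathcal L$. In particular, $\Lambda_{\mathcal S}$-anti-unification is nullary.*

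*Proof.* First suppose that $\mathcal S$ omits some forest. Every finite forest is an induced suborder of a complete binary tree. So $\mathcal S$ omits the complete binary tree with $m$ levels for some $m\ge2$, and all terms of $\mathcal L$ have rank less than $m$.

Since $\mathcal S$ is not flat, it contains the two-element chain. Hence $\lambda x,y.f(T_m)$ is an $\mathcal L$-generalization. An mcsg would contain a least general $\lambda x,y.f(T)$ with $T_m\le T$.

Choose $n$ greater than the height of $T$, and form $T^{(n)}$ with the encoding of Lemma 3.13. Then $\lambda x,y.f(T^{(n)})$ is an $\mathcal L$-generalization above $\lambda x,y.f(T)$. Therefore $T^{(n)}\le T$. Lemma 3.11, with $T'=T$, and Lemma 3.7 give $\operatorname{rk}(T)\ge m$. This is a contradiction.

If $\mathcal S$ contains all forests, we use the substitution of [4]. An mcsg would contain a least general term $\lambda x,y.f(T)$. Let $E$ be an expansion of $T$, and put $Y_1=Y(u,v)$ and $Y_{n+1}=Y(Y_n,Y_n)$. Then $E_n=E[Y:=\lambda u,v.Y_n]$ is a body above $T$, so $T=E_n\rho$ for some $\rho$. The term $Y\rho$ is not a projection, since $T\notin\{x,y\}$. It uses an argument, since $T$ contains $x$. So $T$ has height at least $n$ for every $n$, which is impossible. ∎

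**Corollary 3.15.** *For every $d\ge2$, anti-unification is nullary over the terms of nesting depth at most $d$, and over the terms with at most $d$ free variable occurrences. For $d=1$, both variants always have finite mcsgs.*

### 3.5 Second-Order Variables

**Theorem 3.16.** *Let $d\ge2$. Let $\mathcal L$ consist of the terms of nesting depth at most $d$ whose free variables have order at most two. Then $\mathcal L$-anti-unification is infinitary.*

*Proof.* All generalizations in this proof belong to $\mathcal L$. We first show that every problem $s'\triangleq t'$ has an mcsg. We may assume $s'\ne t'$. Given a generalization $g_0$, we find a least general one above it.

Call a generalization *$k$-simple* if it has exactly one free variable, of type $\alpha^k\to\alpha$. For second-order variables, (1) does not increase the nesting depth. So every generalization $g$ has a $2$-simple one above it. Let $\kappa(g)\le2$ be the least $k$ for which a $k$-simple generalization lies above $g$. Let $\iota(g)$ count the nodes of $g$ that are neither at nor below a free head.

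Both quantities are bounded and monotone in $g$. Choose $g_1\ge g_0$ maximizing their sum, so that both are constant above $g_1$. Put $k=\kappa(g_1)$, and let $\mathcal A$ be the set of $k$-simple generalizations above $g_1$. Every generalization above $g_1$ has a member of $\mathcal A$ above it.

For $g\in\mathcal A$ with variable $Z$, consider the closed pairs $(N,N')$ with $g[Z:=N]=s'$ and $g[Z:=N']=t'$. Each such pair jointly uses all $k$ arguments. Otherwise, dropping an unused argument of $Z$ would give a $(k-1)$-simple generalization above $g_1$. Let $\mu(g)$ be the largest number of constant occurrences in such a pair. It is finite, because these occurrences all reappear in $s'$ and $t'$ at the position of an outermost occurrence of $Z$.

Choose $g\in\mathcal A$ of greatest nesting depth and, subject to this, with least $\mu(g)$. Let $g'=g[Z:=\lambda\bar u.K]$ belong to $\mathcal A$, with variable $Z'$. It suffices to prove $g'\le g$.

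The term $K$ has no free variable other than $Z'$. It is not one of the $u_j$, since $g'$ is not closed. Its head is not a constant, since $\iota(g')=\iota(g)$. So $K=Z'(K_1,\dots,K_k)$. We make three observations.

1. Every $u_j$ occurs in $K$. Otherwise, dropping argument $j$ of $Z$ gives a $(k-1)$-simple generalization between $g$ and $g'$. Consequently, every chain of free variable occurrences in $g$ survives in $g'$.
2. No $K_i$ contains $Z'$. Otherwise a longest chain would grow, contrary to the choice of $g$.
3. No $K_i$ has a constant head. To see this, take a pair $(N,N')$ attaining $\mu(g')$. Then $(\lambda\bar u.N(\bar K),\lambda\bar u.N'(\bar K))$ is a pair for $g$. Since $N$ or $N'$ uses argument $i$, a constant in $K_i$ would give $\mu(g)>\mu(g')$, again contrary to the choice of $g$.

Thus $\bar K$ is a permutation of $\bar u$, and $g'\le g$.

It remains to find an infinite mcsg. For $j\ge0$, the term

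$$h_j=\lambda x,y.\,f\big(Y(Y(x,f^j(a)),y)\big)$$

generalizes $s$ and $t$ and has nesting depth two. Any generalization $h_j\theta$ contains both $x$ and $y$. So $Y\theta$ uses both arguments, and $h_j\theta$ contains $f^j(a)$. Hence no finite set is complete for $s\triangleq t$. ∎

## 4 Conclusion

Over one base type, a shape class admits minimal complete sets for all problems exactly when it is flat. Thus the nullarity found by Cerna and Buran for general terms persists down to one variable occurring twice, and it fails with a single occurrence.

Under a depth bound $d\ge2$, the type is infinitary when variables have order at most two, and nullary for every order bound from six on. We have not determined it for order bounds three, four and five. Our constructions repeat a variable and use abstractions as its arguments. They therefore do not address linear generalizations or superpatterns of bounded depth.

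## References

[1] H. Barendregt, W. Dekkers, and R. Statman. *Lambda Calculus with Types*. Cambridge University Press, 2013.

[2] A. Baumgartner, T. Kutsia, J. Levy, and M. Villaret. Higher-order pattern anti-unification in linear time. *Journal of Automated Reasoning* 58(2), 2017.

[3] R. Cartwright, P.-L. Curien, and M. Felleisen. Fully abstract semantics for observably sequential languages. *Information and Computation* 111(2), 1994.

[4] D. M. Cerna and M. Buran. One or nothing: Anti-unification over the simply-typed lambda calculus. arXiv:2207.08918, 2022.

[5] D. M. Cerna and T. Kutsia. A generic framework for higher-order generalizations. In *FSCD 2019*, LIPIcs 131, 10:1–10:19.

[6] D. M. Cerna and T. Kutsia. Anti-unification and generalization: A survey. In *IJCAI 2023*. arXiv:2302.00277.

[7] R. W. Hasker and U. S. Reddy. Generalization at higher types. In *Workshop on the λProlog Programming Language*, 1992.

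[8] J. Laird. Bistable biorders: A sequential domain theory. *Logical Methods in Computer Science* 3(2), 2007.

[9] F. Pfenning. Unification and anti-unification in the calculus of constructions. In *LICS 1991*.

[10] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.

[11] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 1970.
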